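# Asynchronous Heavy-Tailed Optimization with Heterogeneous Data: The Optimal Wall-Clock Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients hold different data, a straggler cannot be dropped or downweighted without changing the objective. We determine, up to logarithmic factors, the minimax wall-clock time for finding a stationary point of an average of nonconvex client losses under heavy-tailed noise. One formula covers unequal computation times and latencies, every level of Hessian dissimilarity, and losses with or without a Lipschitz Hessian. It is attained by a multi-scale form of delay compensation. The lower bound holds for all randomized algorithms, with arbitrary local updates and unbounded messages. The formula shows that the largest delay enters as a one-time cost. At low noise, the recurring cost is governed by the mean delay for smooth losses and by the root-mean-square delay for the accelerated $\epsilon^{-7/4}$ rate. At high noise, it is governed by a power mean of the computation times whose order depends on the tail index.

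## 1 Introduction

Large models are trained on machines of unequal speed, and their stochastic gradients are often heavy-tailed. Sun et al. (2026) study the two difficulties together for the objective $F=\frac1N\sum_i F_i$, allowing local updates. They ask how information from stale workers should enter the global model, and they propose two rules. The first downweights an update by its staleness. The second corrects it with a curvature estimate, assuming a Lipschitz Hessian.

Two questions remain after their analysis. First, their proofs treat each client's stochastic gradient as unbiased for $\nabla F$. When the $F_i$ differ, staleness-dependent weights change the objective being minimized (Mahran et al., 2026), so slow clients have to be heard. How often? Second, their delay compensation improves only a constant, and their rates do not improve with local steps. How much can these two devices achieve?

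We answer both questions by computing the minimax time of the problem.

**Contributions.** (1) We give a formula $\mathcal T$, a maximum over sets of clients and curvature scales, and prove that it is the minimax time up to logarithms (Theorem 1). (2) We attain it with an accelerated nonconvex method whose frequent steps need only coarse curvature information, so that they can omit the stragglers. (3) We evaluate the formula in three regimes (Corollaries 2–4). To our knowledge, the characterization is new even for bounded variance and without a Lipschitz Hessian.

## 2 Related Work

**Heavy-Tailed Optimization.** Suppose the noise has a bounded moment of order $\alpha$, and let $\gamma=\alpha/(\alpha-1)$. One machine needs $\Theta(\epsilon^{-2-\gamma})$ samples on smooth losses (Zhang et al., 2020). With a Lipschitz Hessian, $\tilde O(\epsilon^{-3/2-\gamma})$ samples suffice (Cutkosky and Mehta, 2021). We borrow from the latter work the idea of querying at extrapolated points.

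**Asynchronous Distributed Training.** Delay compensation goes back to Zheng et al. (2017). Tyurin and Richtárik (2023) found optimal times under bounded variance, both for identical losses and for unrelated ones. Their second result constrains only the smoothness of the average, and it charges the slowest client at every iteration. Tyurin (2026) studies the difficulty of interpolating between these cases. Wu and Luo (2026) found the optimal heavy-tailed time for identical smooth losses without latency. Their bound is one term of our formula.

**Local Updates and Curvature.** Hessian similarity is known to save communication in synchronous methods (Arjevani and Shamir, 2015; Patel et al., 2022). A Lipschitz Hessian helps local SGD (Glasgow et al., 2022). Woodworth et al. (2021) limit that help for identical convex losses, and the quantity $\sqrt{L'\sigma}K^{-1/4}$ in Corollary 4 at $\alpha=2$ appears in their lower bound. With exact gradients on one machine, the optimal rate is $\epsilon^{-7/4}$ (Li and Lin, 2023; Zhang et al., 2026, extending a deterministic lower bound of Zhou). Our solver uses the "descend or return the average" alternative of Li and Lin. Querying the parts of a sum at different frequencies is the idea of gradient sliding (Lan, 2016).

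Our hard instance combines the chains and soft projection of Carmon et al. (2020, 2021), the alternating ownership of Arjevani and Shamir (2015), the random masking of Arjevani et al. (2023), and the saturating links of Woodworth et al. (2021).

**Notations.** For a set $Q$ of clients, $q=|Q|/N$. The power mean is $M_p(h)=(\frac1N\sum_i h_i^p)^{1/p}$. Hidden constants depend only on $\alpha$. Tildes hide powers of $\mathcal L=\log(N+L\Delta/\epsilon^2+\sigma/\epsilon)$.

## 3 Multi-Scale Delay Compensation

There are $N\ge2$ clients, and $F=\frac1N\sum_iF_i$ on $\mathbb R^d$. We assume:

- **(A1)** $F(0)-\inf F\le\Delta$. Each $\nabla F_i$ is $L$-Lipschitz and each $\nabla^2F_i$ is $L'$-Lipschitz. The value $L'=\infty$ means that nothing is assumed about Hessians.
- **(A2)** Each $\nabla F_i-\nabla F$ is $\delta$-Lipschitz, where $0\le\delta\le2L$. This is automatic for $\delta=2L$. No bound on $\|\nabla F_i-\nabla F\|$ is assumed.
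- **(A3)** Client $i$ can draw fresh samples $g_i(x)$ with $\mathbb E g_i(x)=\nabla F_i(x)$ and $\mathbb E\|g_i(x)-\nabla F_i(x)\|^\alpha\le\sigma^\alpha$, where $\alpha\in(1,2]$ and $\sigma>0$.

**Asynchronous Model.** Client $i$ computes one sample at a time, each taking time $h_i>0$. A message between client $i$ and the server takes time $\tau_i\ge0$, whatever its length. All other computation is free, all parameters are known, and randomness may be shared. The server must output $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$. The model includes the server-centric and client-centric schemes of Sun et al., with any buffer size and any local optimizer.

Number the clients so that $\tau_1=\min_i\tau_i$. Our last assumption is:

- **(A4)** If $\delta<L$, then $h_1=\min_ih_i$.

It is no restriction when the data are unrelated, when the latencies are equal, or when the computation times are equal.

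**The Method.** Client 1 coordinates, and the server relays its messages. Pseudocode is in Appendix B. There are three ingredients.

*Deadlines.* After one initial gradient estimate, the method estimates only differences $\nabla F(x+v)-\nabla F(x)$. Omitting a small fraction $q$ of the clients from such a difference costs $O(q\delta\|v\|)$. Each request has a deadline matched to the accuracy it needs. Under the shortest deadlines client 1 may work alone, and these are the local updates.

*Amplified probes.* A client reports $[g_i(x+av)-g_i(x)]/a$ for a gain $a\ge1$. This divides the noise by $a$ and adds a Taylor error. Smaller groups can use larger gains, since their Taylor errors have less weight in $F$.

*Dyadic momentum.* The local quadratic model is handled by a momentum method that damps oscillations at every dyadic time scale. It needs only $O(m)$ Hessian–vector products at an error level proportional to $m^2$, for $m=1,2,4,\dots$. Accurate products, which require the stragglers, are therefore rare.

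## 4 Convergence Analysis

Proofs are in Appendix C, and Appendix A compares the bounds with earlier ones.

### 4.1 The Minimax Time

Let $c_i(t)=\lfloor t/h_i\rfloor$ if $i=1$ or $\tau_i\le t$, and let $c_i(t)=0$ otherwise. Up to a constant factor, the time needed to collect $B>0$ samples from a set $Q$ is
$$t(Q,B)=\min\Big\{t:\ \sum_{i\in Q}c_i(t)\ge B\Big\}.$$
Put $L_Q=q\delta$ for $Q\ne[N]$, and $L_{[N]}=L$. Define
$$\rho=\min\{L,\sqrt{L'\epsilon}\},\qquad R(\lambda)=\frac{\Delta}{\epsilon^2}\min\{\lambda,\sqrt{\lambda\rho}\},$$
$$a(Q,\lambda)=1+\frac{\lambda^2}{qL'\epsilon},\qquad B(Q,\lambda)=\Big(\frac{q\sigma}{a(Q,\lambda)\,\epsilon}\Big)^{\gamma},$$
and
$$\boxed{\ \mathcal T=\max_{\emptyset\ne Q\subseteq[N]}\ \sup_{0\le\lambda\le L_Q}\ \big(1+R(\lambda)\big)\;t\big(Q,B(Q,\lambda)\big).\ }$$

**Theorem 1.** *Assume (A4) and $\rho\Delta\ge C_0\epsilon^2$, where $C_0$ is an absolute constant.*

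*(a) Let $\beta\le1/3$. On every instance satisfying (A1)–(A3), Algorithm 3, run at a suitably reduced accuracy, outputs an $\epsilon$-stationary point with probability at least $1-\beta$ in time $O(\mathcal T\mathcal L^{8\gamma}\log\frac1\beta)$.*

*(b) There is $c_\alpha>0$ such that the following holds in every sufficiently large dimension. Every randomized algorithm that stops by time $c_\alpha\mathcal T/\mathcal L$ fails with probability more than $1/3$ on some instance satisfying (A1)–(A3).*

**Remark 1.** A set $Q$ can hold curvature $\lambda\le L_Q$ that the other clients cannot see. It must then be consulted $R(\lambda)$ times in sequence, for $B(Q,\lambda)$ samples each time. The theorem says that these are the only obstructions, and that one algorithm meets all of them at once.

**Remark 2.** The terms with $\lambda=0$ form a start-up cost. Let $D_1=h_1$, and let $D_i=\max\{h_i,\tau_i\}$ be the delay of client $i\ge2$. The start-up cost is
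$$\tilde\Theta\big(D_{\max}+M_{\alpha-1}(h)(\sigma/\epsilon)^\gamma/N\big).$$
For $\alpha=2$ and zero latency, this is the cost of a single iteration of the heterogeneous method of Tyurin and Richtárik (2023).

### 4.2 Which Delays Matter

**Corollary 2 (low noise).** *Let $\sigma\le\epsilon$. If $L'=\infty$, then*
$$\mathcal T=\tilde\Theta\Big(D_{\max}+\frac{\Delta}{\epsilon^2}\big[L\,D_{\min}+\delta\,M_1(D)\big]\Big).$$
*If $\sqrt{L'\epsilon}\le\delta/N$, then*
$$\mathcal T=\tilde\Theta\Big(D_{\max}+\frac{\Delta L'^{1/4}}{\epsilon^{7/4}}\big[\sqrt L\,D_{\min}+\sqrt\delta\,M_2(D)\big]\Big).$$

Thus a Lipschitz Hessian lets delay compensation lower the exponent of the delay term from $2$ to $7/4$. No method can lower it further.

**Corollary 3 (high noise).** *Fix all other parameters and let $\epsilon$ be small enough. If $L'=\infty$, then*
$$\mathcal T=\tilde\Theta\Big(\frac{\Delta}{N\epsilon^2}\Big(\frac\sigma\epsilon\Big)^\gamma\big[L\,M_{-1}(h)+\delta\,M_{\frac{\alpha-1}{\alpha}}(h)\big]\Big).$$
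*If $L'<\infty$ and $\delta>0$, then*
$$\mathcal T=\tilde\Theta\Big(\frac{\Delta\sqrt{L'}}{N\epsilon^{3/2}}\Big(\frac\sigma\epsilon\Big)^\gamma M_{\frac{2(\alpha-1)}{\alpha+1}}(h)\Big).$$

At $\delta=0$, the first bound gives the harmonic mean known for identical losses. The orders of the other two means decrease as the tails get heavier. Heavier tails therefore raise the total cost but reduce the relative influence of the slowest clients.

### 4.3 The Value of Local Updates

**Corollary 4.** *Let $h_i=1$ and $\tau_i=K\ge1$ for all $i$, so that a message takes as long as $K$ local steps. If $\sigma K^{-1/\gamma}\ge2\epsilon$, then*
$$\mathcal T=\Theta\Big(R(L)+\frac{R(\rho)}{N}\Big(\frac\sigma\epsilon\Big)^\gamma+K\,R(L_K)\Big),\qquad L_K=\min\big\{L,\ \delta+\sqrt{L'\sigma}\,K^{-\frac{\alpha-1}{2\alpha}}\big\}.$$

The last term is the communication cost, and in it local updates replace $L$ by $L_K$. In this regime they give no gain when $L'=\infty$, even for identical losses.

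## 5 Conclusion & Discussions

We have determined how often each group of stragglers must be heard in nonconvex training with heavy-tailed noise, and how much local updates and delay compensation can save. The results are theoretical and have several limitations. The logarithmic factors are not optimized. Speeds are fixed and known, and (A4) is needed for the two bounds to match. The lower bound uses high dimension and, like that of Zhang et al. (2020), noise whose law depends on the query point. We do not claim it for noise with a fixed law.

# Supplementary Materials

## A Convergence Result Comparison

| Work | Client losses | Noise | Latency | Guarantee |
|---|---|---|---|---|
| Tyurin and Richtárik (2023) | unrelated, smooth average | $\alpha=2$ | none | time $\Theta\big(\frac{L\Delta}{\epsilon^2}(h_{\max}+\frac{M_1(h)\sigma^2}{N\epsilon^2})\big)$ |
| Wu and Luo (2026) | identical, smooth | $\alpha\le2$ | none | time $\Theta\big(\frac{L\Delta}{\epsilon^2}\,t([N],(\sigma/\epsilon)^\gamma)\big)$ |
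| Sun et al. (2026) | identical in the proofs, $L'\le\infty$ | $\alpha<2$ | through delays | $O(\epsilon^{-2-\gamma})$ server rounds |
| Theorem 1 | any $\delta$, $L'\le\infty$ | $\alpha\le2$ | unequal | time $\tilde\Theta(\mathcal T)$ |

## B Pseudocode

Set $t_\lambda=\mathcal T/(1+R(\lambda))$, $\bar B=\lceil(\sigma/\epsilon)^\gamma\rceil$ and $H=2+\log_2\bar B$. The confidence parameter $\beta'$ is fixed in Appendix C.3.

**Algorithm 1: $\mathrm{Diff}(x,v,\lambda)$,** for $0<\lambda\le L$ and $\|v\|\le\epsilon/\lambda$.

1. Let $m_i=\min\{c_i(t_\lambda),\bar B\}$. The *tiers* are the nonempty sets among $\{i:m_i=0\}$ and $\{i:2^j\le m_i<2^{j+1}\}$, $j\ge0$. A tier is *large* if $q\delta\ge\lambda$. Let $\bar q$ be the fraction of clients in large tiers.
2. Form $\hat b$ from probes $[g_i(x+av)-g_i(x)]/a$ as follows.
   - If $\bar q\ge1/2$, each client in a large tier $Q$ with index $j$ computes $2^j$ probes with gain $a(Q,\lambda)$. Let $\hat b_Q$ be the tier's average, and set $\hat b=\bar q^{-1}\sum_{Q\text{ large}}q\,\hat b_Q$.
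   - Otherwise, each client $i$ computes $m_i$ probes with gain $a([N],\lambda)$, and $\hat b$ is the average of all the probes.
3. Repeat step 2 independently $\lceil8\log(1/\beta')\rceil$ times. Return the result that is the center of the smallest ball containing more than half of the results (Nemirovski and Yudin, 1983).

The routine $\mathrm{Init}$ is the same with $\lambda=0$ and with samples $g_i(0)$ in place of probes.

**Algorithm 2: $\mathrm{Solve}(g,e,r)$,** given $J\ge0$ and approximate matrix–vector routines $\mathrm{MV}_1,\dots,\mathrm{MV}_J$.

Put $k=2^J$, $\Lambda=J+1$, $c=\Lambda^{-5/2}/340$ and $\eta=c/(k^2e)$. Let $\mathsf M_0=0$ and $\mathsf M_\ell=\eta\,\mathrm{MV}_\ell$. For a dyadic interval $I\subseteq[k]$ of size $n=2^\ell$, the procedure $\mathrm{Run}(I,u,v)$ computes vectors $\hat G_I,X_I,Y_I$.

- If $\ell=0$, set $\hat G_I=u+v/2$, $X_I=-\frac\Lambda2\hat G_I$ and $Y_I=X_I/2$.
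- If $\ell\ge1$, let $I^-,I^+$ be the left and right halves of $I$, and let $m=n/2$.
  1. Call $\mathrm{Run}(I^-,u,v)$ and set $p_I=-(\Lambda-\ell)\hat G_{I^-}$.
  2. Call $\mathrm{Run}\big(I^+,\ u+mv+\mathsf M_{\ell-1}(X_{I^-}),\ v+\mathsf M_{\ell-1}(p_I)\big)$.
  3. Set $X_I=X_{I^-}+mp_I+X_{I^+}$ and $Y_I=Y_{I^-}+mX_{I^-}+\frac{m^2}2p_I+Y_{I^+}$.
  4. Set $\hat G_I=nu+\frac{n^2}2v+\mathsf M_\ell(Y_I)$.

Call $\mathrm{Run}([k],\eta g,0)$. Let $\mathcal E=\sum_I\|\hat G_I\|^2$ and $\mathcal E_0=(r/(3\Lambda k))^2$.

- If $\mathcal E\le\mathcal E_0$, return $y=Y_{[k]}/k$ with the label *stop*.
- Otherwise return $y=\pm\sqrt{\mathcal E_0/\mathcal E}\,X_{[k]}$ with the label *step*, choosing the sign so that $\langle g,y\rangle\le0$.

**Algorithm 3: Main loop.** Put $E=\rho\Delta/\epsilon^2$, $\Gamma=336H(2+\log_2E)$ and $r=\epsilon/\rho$. Let $J\ge0$ be minimal with $4^J\rho\ge L$, and let $\lambda_\ell=4^{J-\ell}\rho$. Set $x_0=0$ and $\hat g_0=\mathrm{Init}$. For $s=0,\dots,\lfloor E\rfloor$:

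1. If $s\ge1$, let $2^j$ be the largest power of two dividing $s$, and set
$$\hat g_s=\hat g_{s-2^j}+\mathrm{Diff}\big(x_{s-2^j},\,x_s-x_{s-2^j},\,2^{-j}\rho\big).$$
2. Compute $y=\mathrm{Solve}(\hat g_s,\Gamma\rho,r)$, using $\mathrm{MV}_\ell(0)=0$ and
$$\mathrm{MV}_\ell(v)=\frac{\lambda_\ell\|v\|}{\epsilon}\,\mathrm{Diff}\Big(x_s,\frac{\epsilon v}{\lambda_\ell\|v\|},\lambda_\ell\Big).$$
3. On *stop*, send $x_s+y$ to the server and halt. On *step*, set $x_{s+1}=x_s+y$.

## C Complete Proofs

We use two elementary facts. For every positive integer $m$,
$$c_i(mt)\ge m\,c_i(t),\qquad\text{and hence}\qquad t(Q,mB)\le m\,t(Q,B).\tag{1}$$
For independent centered vectors with $\mathbb E\|\xi_l\|^\alpha\le\sigma^\alpha$, symmetrization and $\|\cdot\|_2\le\|\cdot\|_\alpha$ give
$$\mathbb E\Big\|\frac1m\sum_{l\le m}\xi_l\Big\|\le\frac2m\,\mathbb E\Big(\sum_l\|\xi_l\|^2\Big)^{1/2}\le2\sigma m^{-1/\gamma}.\tag{2}$$

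### C.1 Gradient Differences under a Deadline

**Lemma 1.** *$\mathrm{Diff}(x,v,\lambda)$ takes time $O(t_\lambda\log\frac1{\beta'})$. With probability at least $1-\beta'$, its output is within $168H\epsilon$ of $\nabla F(x+v)-\nabla F(x)$. The same holds for $\mathrm{Init}$, with $\lambda=0$ and target $\nabla F(0)$.*

*Proof.* By the definition of $\mathcal T$, and since $B(Q,\lambda)\le\bar B$,
$$\sum_{i\in Q}m_i\ge B(Q,\lambda)>0\qquad\text{whenever }\lambda\le L_Q.\tag{3}$$
This applies to $[N]$ and to every large tier. In particular, the tier with $m_i=0$ is not large. There are at most $H$ tiers.

A participating client $i\ne1$ has $\tau_1+\tau_i\le2t_\lambda$, and each participant computes for at most $2t_\lambda$. One repetition therefore takes time at most $6t_\lambda$.

Let $b_i=\nabla F_i(x+v)-\nabla F_i(x)$. Write $b_Q$ for its average over $Q$, and $b=b_{[N]}$. By (A2), $\|b_i-b\|\le\delta\epsilon/\lambda$. For $a=a(Q,\lambda)$, the mean of a probe differs from $b_i$ by
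$$\Big\|\int_0^1\big[\nabla^2F_i(x+tav)-\nabla^2F_i(x+tv)\big]v\,dt\Big\|\le\frac{L'}2(a-1)\|v\|^2\le\frac{\epsilon}{2q}.$$
If $L'=\infty$, then $a=1$ and this error is zero. By (2), the noise in an average of at least $B(Q,\lambda)/2$ probes has expected norm at most
$$\frac{4\sigma}{a}\Big(\frac{B(Q,\lambda)}2\Big)^{-1/\gamma}\le\frac{6\epsilon}q.$$

Suppose $\bar q\ge1/2$. By (3), each large tier has at least that many probes, so $q\,\mathbb E\|\hat b_Q-b_Q\|\le7\epsilon$. The vectors $q(b_Q-b)$ sum to zero over all tiers, and each has norm at most $\epsilon$ if its tier is not large. Hence $\mathbb E\|\hat b-b\|\le14H\epsilon$.

Suppose $\bar q<1/2$. Summing $q\delta<\lambda$ over the tiers that are not large gives $\delta\le2H\lambda$. So every $b_i$ is within $2H\epsilon$ of $b$. Applying (3) to $[N]$ gives $\mathbb E\|\hat b-b\|\le(2H+7)\epsilon\le14H\epsilon$.

For $\mathrm{Init}$, every tier is large, and the same noise bound applies.

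By Markov's inequality, each repetition is within $56H\epsilon$ of the target with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\beta'$. The selected ball then has radius at most $112H\epsilon$ and contains an accurate result. ∎

### C.2 Acceleration from Products of Graded Accuracy

**Lemma 2.** *Let $A$ be symmetric, possibly indefinite, with $\|A\|\le4^Je$. Let $\phi(y)=\langle g,y\rangle+\frac12\langle Ay,y\rangle$. Suppose that every call satisfies $\|\mathrm{MV}_\ell(v)-Av\|\le4^{J-\ell}e\|v\|$. Then $\mathrm{Solve}(g,e,r)$ calls $\mathrm{MV}_\ell$ at most $2\cdot2^{J-\ell}$ times and returns $y$ with $\|y\|\le r$. Moreover,*
$$\text{on stop, }\ \|g+Ay\|\le120\Lambda^{3/2}er;\qquad\text{on step, }\ \phi(y)\le-er^2.$$

*Proof.* The routine $\mathrm{MV}_\ell$ is called once per interval of level $\ell$ and twice per interval of level $\ell+1$. This gives the count.

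Write $\tilde\phi=\eta\phi$ and $\tilde A=\eta A$. For all $0\le\ell\le J$ we have $\|\mathsf M_\ell(v)-\tilde Av\|\le c\,4^{-\ell}\|v\|$.

*Step 1: the underlying trajectory.* Define $z_0=0$ and, for $s\in[k]$,
$$d_s=-\frac\Lambda2\hat G_{\{s\}}+\sum_{I:\,s\in I^+}p_I,\qquad z_s=z_{s-1}+d_s,\qquad y_s=\frac{z_{s-1}+z_s}2.$$
Fix $I=(s_0,s_0+n]$. Let $P_I$ be the part of $d_s$ contributed by intervals strictly containing $I$. It is the same for all $s\in I$. Induction on the recursion gives
$$X_I=\sum_{s\in I}(d_s-P_I),\qquad Y_I=\sum_{s\in I}\big(s_0+n-s+\tfrac12\big)(d_s-P_I).$$
Consequently,
$$G_I:=\sum_{s\in I}\nabla\tilde\phi(y_s)=n\nabla\tilde\phi(z_{s_0})+\frac{n^2}2\tilde AP_I+\tilde AY_I.\tag{4}$$

*Step 2: displacements.* Let $\omega_I=\frac1n\sum_{s\in I}\|d_s-P_I\|$. Then $\|X_I\|\le n\omega_I$ and $\|Y_I\|\le n^2\omega_I$. A vector $\hat G_{I'}$ with $I'\subseteq I$ enters the sum $n\omega_I$ with total weight at most $\frac32\Lambda|I'|$. Since $\sum_{I'\subseteq I}|I'|^2\le2n^2$, Cauchy–Schwarz gives
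$$\omega_I^2\le9\Lambda^2\sum_{I'\subseteq I}\|\hat G_{I'}\|^2.\tag{5}$$
On each level, the vector $(\omega_I)$ therefore has Euclidean norm at most $3\Lambda\sqrt{\mathcal E}$.

*Step 3: errors.* If $(u,v)$ are the inputs of $\mathrm{Run}$ on $I$, put
$$\varepsilon_I=n\|u-\nabla\tilde\phi(z_{s_0})\|+n^2\|v-\tilde AP_I\|.$$
Then $\varepsilon_{[k]}=0$. The right half of $I$ starts at $z_{s_0}+mP_I+X_{I^-}$, and $P_{I^+}=P_I+p_I$. Hence
$$\varepsilon_{I^-}\le\tfrac12\varepsilon_I,\qquad\varepsilon_{I^+}\le\tfrac12\varepsilon_I+c\,\omega_{I^-}+c\Lambda\|\hat G_{I^-}\|.$$
Let $N_\ell$ be the Euclidean norm of $(\varepsilon_I)$ on level $\ell$. We obtain $N_{\ell-1}\le N_\ell/\sqrt2+4c\Lambda\sqrt{\mathcal E}$, so $N_\ell\le14c\Lambda\sqrt{\mathcal E}$ for all $\ell$.

By (4), $\|\hat G_I-G_I\|\le\varepsilon_I+c\,\omega_I$, including at level $0$. Summing squares over the $\Lambda$ levels,
$$\Big(\sum_I\|\hat G_I-G_I\|^2\Big)^{1/2}\le17c\Lambda^{3/2}\sqrt{\mathcal E}=\frac{\sqrt{\mathcal E}}{20\Lambda}.\tag{6}$$

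*Step 4: energy.* Let $Z_\ell=\sum_{|I|=2^\ell}\|G_I\|^2$ and $Z=\sum_\ell Z_\ell$. By (6), $0.95\sqrt{\mathcal E}\le\sqrt Z\le1.05\sqrt{\mathcal E}$. The midpoint rule is exact for quadratics, so
$$\tilde\phi(z_k)=\sum_s\langle G_{\{s\}},d_s\rangle=-\frac\Lambda2\sum_s\langle G_{\{s\}},\hat G_{\{s\}}\rangle-\sum_{\ell=1}^J(\Lambda-\ell)\sum_{|I|=2^\ell}\langle G_{I^+},\hat G_{I^-}\rangle.$$
Since $G_I=G_{I^-}+G_{I^+}$, the same expression with the hats removed equals
$$-\frac\Lambda2Z_0-\frac12\sum_{\ell=1}^J(\Lambda-\ell)(Z_\ell-Z_{\ell-1})=-\frac Z2.$$
By Cauchy–Schwarz and (6), restoring the hats adds at most $\frac32\Lambda\sqrt Z\cdot\sqrt{\mathcal E}/(20\Lambda)$. Thus $\tilde\phi(z_k)\le-\mathcal E/3$.

*Step 5: the output.* We have $X_{[k]}=z_k$ and $Y_{[k]}/k=\frac1k\sum_sy_s$. By (5), both have norm at most $3\Lambda k\sqrt{\mathcal E}$. So $\|y\|\le r$ in either case.

On *stop*,
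$$\|g+Ay\|=\frac{\|G_{[k]}\|}{\eta k}\le\frac{1.05\sqrt{\mathcal E_0}}{\eta k}\le120\Lambda^{3/2}er.$$
On *step*, let $\theta=\sqrt{\mathcal E_0/\mathcal E}<1$. Then
$$\phi(y)=-\theta|\langle g,z_k\rangle|+\frac{\theta^2}2\langle Az_k,z_k\rangle\le\theta^2\phi(z_k)\le-\frac{\mathcal E_0}{3\eta}\le-er^2.\qquad∎$$

### C.3 Proof of Theorem 1(a)

Algorithm 3 makes $O(E2^J)=O(L\Delta/\epsilon^2)$ calls to $\mathrm{Diff}$ and $\mathrm{Init}$. Take $\beta'$ to be $\beta$ divided by this number. By Lemma 1 and a union bound over the first inaccurate call, all calls are accurate with probability at least $1-\beta$. They are legitimate calls, because $\lambda_\ell<L$ for $\ell\ge1$ and $\|x_s-x_{s-2^j}\|\le2^jr$. We work on this event.

*Accuracy.* Each $\hat g_s$ is a sum of at most $2+\log_2E$ estimates whose targets telescope. Hence $\|\hat g_s-\nabla F(x_s)\|\le\Gamma\epsilon/2$.

If $\rho<L$, take $A=\nabla^2F(x_s)$. Here $\rho^2=L'\epsilon$ and $\lambda_\ell\ge\rho$. At displacement $\epsilon/\lambda_\ell$, the Taylor remainder of the gradient is therefore at most $\epsilon/2$. It follows that
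$$\|\mathrm{MV}_\ell(v)-Av\|\le(168H+\tfrac12)\lambda_\ell\|v\|\le4^{J-\ell}\Gamma\rho\|v\|.$$
If $\rho=L$, then $J=0$ and we take $A=0$.

In both cases Lemma 2 applies with $e=\Gamma\rho$. For $\|y\|\le r$, Taylor's theorem gives
$$F(x_s+y)-F(x_s)\le\phi(y)+\frac{\Gamma+1}2\epsilon r,\qquad\|\nabla F(x_s+y)-\hat g_s-Ay\|\le\Big(\frac\Gamma2+1\Big)\epsilon.$$
Since $er^2=\Gamma\epsilon r$, each *step* lowers $F$ by at least $\epsilon r=\Delta/E$. So the algorithm stops by round $\lfloor E\rfloor$. Its output has gradient norm $O(\Lambda^{3/2}\Gamma\epsilon)=O(\mathcal L^{7/2}\epsilon)$.

*Time.* We add up the deadlines.

- $\mathrm{Init}$ has deadline $\mathcal T$. The final message takes $\tau_1\le\tau_2\le\mathcal T$.
- We have $R(\lambda_\ell)=2^{J-\ell}E$, and $\mathrm{MV}_\ell$ is called $O(2^{J-\ell}E)$ times. Each $\ell$ contributes $O(\mathcal T)$.
- We have $R(2^{-j}\rho)=2^{-j}E$, and step 1 uses this value at most $2^{-j}E$ times. Each $j$ contributes at most $\mathcal T$.

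There are $O(\mathcal L)$ values of $\ell$ and $j$. With the repetitions, the total time is $O(\mathcal T\mathcal L^2\log\frac1\beta)$.

Finally, run the algorithm at accuracy $\epsilon/\kappa$, where $\kappa$ is a large enough multiple of $\mathcal L^{7/2}$. This increases $\mathcal L$ by at most $2\log\kappa$, so the output is $\epsilon$-stationary. It multiplies $R$ by at most $\kappa^2$ and $B$ by at most $\kappa^\gamma$. By (1), $\mathcal T$ grows by a factor of at most $2\kappa^{2+\gamma}$. Since $\gamma\ge2$, we have $2+\frac72(2+\gamma)\le8\gamma$, which proves the claim. ∎

### C.4 Proof of Theorem 1(b)

Fix $(Q,\lambda)$ attaining at least half of the supremum defining $\mathcal T$. Write $a=a(Q,\lambda)$, $B=B(Q,\lambda)$ and $t^*=t(Q,B)$.

#### C.4.1 The Start-Up Cost

Let $B_0=B(Q,0)\ge B$ and $\theta=\min\{1,4^\gamma/B_0\}$. For a fixed unit vector $\mathbf e$, consider the two instances
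$$F_i^\pm(x)=\frac L2\|x\|^2\pm\frac{2\epsilon}q\langle\mathbf e,x\rangle\,\mathbf 1\{i\in Q\}.$$
Both satisfy (A1) and (A2), and no point is $\epsilon$-stationary for both. The oracle multiplies the gradient of the linear term by $\mathbf 1\{U\le\theta\}/\theta$, where $U$ is uniform on $[0,1]$. We have
$$\mathbb E\big|\mathbf 1\{U\le\theta\}/\theta-1\big|^\alpha\le2\theta^{1-\alpha}\,\mathbf 1\{\theta<1\},\tag{7}$$
so (A3) holds.

Let $m=\lceil10\cdot4^\gamma\rceil$. By (1), fewer than $B_0/m$ samples from $Q$ can influence the server by time $t(Q,B_0)/(2m)$. With probability at least $0.9$, none of them has $U\le\theta$, and then the output does not depend on the sign. So the algorithm fails with probability at least $0.45$ on one of the two instances.

Since $t(Q,B_0)\ge t^*$, this proves the theorem when $R(\lambda)\le C_1\mathcal L$, for any fixed $C_1=C_1(\alpha)$. From now on, assume $R(\lambda)>C_1\mathcal L$ with $C_1$ large.

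#### C.4.2 A Chain of Saturating Springs

For a large absolute constant $C$, set
$$\mu=\min\{\lambda,\rho\},\quad k=2\lfloor\sqrt{\lambda/\mu}\rfloor,\quad S=\Big\lfloor\frac{\mu\Delta}{150C\epsilon^2}\Big\rfloor,\quad n=Sk+1,\quad\nu=a\sqrt{2/k}.$$
For large $C_0$ and $C_1$ we have $S\ge1$, and then $n=\Theta(R(\lambda))$.

Also $\nu\ge1$. This is clear if $k=2$. If $k>2$, then $4\rho\le\lambda\le2L$, so $\rho^2=L'\epsilon$ and $a\ge(\lambda/\rho)^2\ge(k/2)^4$.

Call the indices $jk+1$, $0\le j\le S$, *anchors*. For $z\in\mathbb R^n$, put $y_p=z_p$ at anchors and $y_p=\sqrt k\,z_p$ elsewhere. Write $Y_j=y_{jk+1}$.

Fix a smooth function $w:\mathbb R\to[0,2]$ with $w(0)=0$, with $w=0$ on $[1,\infty)$, and with $w=2$ on $(-\infty,-\frac1{16}]\cup[\frac1{16},\frac12]$. Define $\Phi=\Phi^0+\Phi^{\rm ev}+\Phi^{\rm od}$, where
$$\Phi^0=\log\cosh(1-y_1)+\sum_{j=0}^S\int_{Y_j}^\infty w,\qquad\Phi^{\rm ev}=\sum_{p\ge2\text{ even}}\frac{\nu^2}k\log\cosh\frac{k(y_{p-1}-y_p)}\nu,$$
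and $\Phi^{\rm od}$ is the corresponding sum over odd $p\ge3$.

We call the $\log\cosh$ terms *springs* $1,\dots,n$. Their forces are $f_1=\tanh(1-y_1)$ and $f_p=\nu\tanh(k(y_{p-1}-y_p)/\nu)$. With $f_{n+1}=0$,
$$\partial\Phi/\partial y_p=f_{p+1}-f_p-w(y_p)\,\mathbf 1\{p\text{ is an anchor}\}.\tag{8}$$

Springs of equal parity act on disjoint pairs of coordinates. Direct differentiation in $z$ gives the following.

- **(P1)** All three parts have bounded gradients. The second and third derivatives of $\Phi^0$ are bounded by an absolute constant. Those of $\Phi^{\rm ev}$ and $\Phi^{\rm od}$ are bounded by $2k^2$ and $2k^4/a$, respectively.
- **(P2)** $\Phi\ge0$, $\Phi(0)\le5S$, and $\langle\nabla\Phi(z),z\rangle\ge-5S$.
- **(P3)** Suppose $z$ vanishes after index $\pi$. Then the gradient of each part vanishes after index $\pi+1$. Only spring $\pi+1$ contributes to coordinate $\pi+1$, by at most $\sqrt2\,a$ in absolute value.

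**Lemma 3.** *If $z_n<1/2$, then $\|\nabla\Phi(z)\|\ge1/10$.*

*Proof.* Suppose $\|\nabla\Phi(z)\|<1/10$. Let stage $0$ be $\{1\}$, and for $1\le j\le S$ let stage $j$ be $\{(j-1)k+2,\dots,jk+1\}$. By Cauchy–Schwarz, the sum of $|\partial\Phi/\partial y_p|$ over any two stages is at most $2\|\nabla\Phi(z)\|<1/5$.

Take $p$ in stage $j$. Take $p'$ in stage $j+1$, or $p'=n+1$ if $j=S$. Summing (8) from $p$ to $p'-1$ gives $f_{p'}>f_p+w(Y_j)-1/5$. Since $\tanh t\le t$ for $t\ge0$, we obtain:

$(*)$ If $f_p+w(Y_j)\ge\varphi+1/5$ for some $p$ in stage $j$ and some $\varphi>0$, then $j<S$, all forces in stage $j+1$ exceed $\varphi$, and $Y_{j+1}<Y_j-\varphi$.

Let $j$ be the first index with $Y_j<1/2$. It exists because $Y_S=z_n$. There are two cases.

- If $|Y_j|<1/16$, then $y$ drops by at least $7/16$ across stage $j$, with the convention $y_0=1$. Since $\nu\ge1$, some force in that stage is at least $\tanh(7/16)>2/5$. Apply $(*)$ with $\varphi=1/5$.
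- Otherwise $w(Y_j)=2$, and some force in stage $j$ is positive. Apply $(*)$ with $\varphi=1$.

In both cases stage $j+1$ exists, its forces are positive, and $Y_{j+1}<-1/16$. By $(*)$ with $\varphi=1$, these three properties pass from each stage to the next. This contradicts the finiteness of the chain. ∎

#### C.4.3 The Client Losses

We assign the springs to owners.

- If $Q=[N]$ and $\delta<L$, let $Q'=Q''=[N]$. Call this the *shared case*.
- Otherwise, choose disjoint sets $Q'\subseteq Q$ and $Q''\subseteq[N]$, each of size $\max\{1,\lfloor|Q|/2\rfloor\}$. Call this the *split case*. Here $\lambda/q\le\delta$.

In both cases $q'=|Q'|/N\ge q/3$. Even springs belong to $Q'$, odd springs $p\ge3$ belong to $Q''$, and spring $1$ belongs to everyone. Put
$$\Phi_i=\Phi^0+\frac{\mathbf 1\{i\in Q'\}}{q'}\Phi^{\rm ev}+\frac{\mathbf 1\{i\in Q''\}}{q'}\Phi^{\rm od}.$$
The average of the $\Phi_i$ is $\Phi$.

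Let $V\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns $v_1,\dots,v_n$. For a large radius $R_0$, put $\varsigma=(1+\|x\|^2/R_0^2)^{1/2}$ and $\chi(x)=x/\varsigma$. Define
$$\tilde F_i(x)=\Phi_i(V^\top\chi(x))+\frac{\|x\|^2}{2R_0},\qquad F_i(x)=\frac{30C\epsilon^2}\mu\,\tilde F_i\Big(\frac{\mu x}{C\epsilon}\Big).$$

We check (A1) and (A2). We have $\|D\chi\|\le1$, and the higher derivatives of $\chi$ tend to zero uniformly as $R_0\to\infty$. For large $R_0$, composing with $V^\top\chi$ therefore at most doubles the second- and third-derivative bounds in (P1). After rescaling:

- The part of $F_i$ coming from $\Phi^0$ and the quadratic has second derivative $O(\mu/C)$ and third derivative $O(\mu^2/(C^2\epsilon))$.
- The rest has second derivative $O(\lambda/(Cq))$ and third derivative $O(\lambda^2/(C^2qa\epsilon))$.

Now $\mu\le L$, $\mu^2\le L'\epsilon$, $\lambda/q\le2L$ and $\lambda^2/(qa\epsilon)\le L'$. So the smoothness conditions in (A1) hold for large $C$. The gap condition follows from (P2) and the choice of $S$. Condition (A2) is trivial in the shared case, and follows from $\lambda/q\le\delta$ in the split case.

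Next we bound the gradient of $\tilde F=\frac1N\sum_i\tilde F_i$ from below. The symmetric matrix $D\chi(x)$ has eigenvalues at least $\varsigma^{-3}$, and $D\chi(x)x=\varsigma^{-2}\chi(x)$. If $\langle v_n,\chi(x)\rangle<1/2$, then Lemma 3 and (P2) give, for large $R_0$,
$$\|\nabla\tilde F(x)\|^2\ge\frac{\varsigma^{-6}}{100}+\frac{\|x\|^2}{R_0^2}-\frac{10S}{R_0}\ge\frac1{800}-\frac{10S}{R_0}>\frac1{900}.\tag{9}$$
The corresponding point has $\|\nabla F\|>\epsilon$. From here on, we describe queries in the coordinates of $\tilde F$.

#### C.4.4 The Oracles

Let $\theta=\min\{1,512^\gamma/B\}$. Put $\theta_p=\theta$ for even $p$ and $\theta_p=1$ for odd $p$. Let $\theta',\zeta\in(0,1/2)$ be small parameters.

Given a query $x$, let $z=V^\top\chi(x)$. Let $\pi$ be the last index with $|z_\pi|>\zeta$, or $0$ if there is none. Let $z^-$ be $z$ with the coordinates after $\pi$ set to zero. By (P3),
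$$\nabla\Phi_i(z^-)=u+\varphi\,\mathbf e_{\pi+1},$$
where $u$ is supported on $[\pi]$, and $\varphi=0$ unless $\pi<n$ and client $i$ owns spring $\pi+1$. With fresh uniform variables $U,U'$, the oracle returns $30\epsilon$ times
$$D\chi(x)V\Big[u+\frac{\mathbf 1\{U\le\theta_{\pi+1}\}}{\theta_{\pi+1}}\varphi\,\mathbf e_{\pi+1}+\frac{\mathbf 1\{U'\le\theta'\}}{\theta'}\big(\nabla\Phi_i(z)-\nabla\Phi_i(z^-)\big)\Big]+\frac x{R_0}.$$

This is unbiased. Since $30\epsilon|\varphi|\le128a\epsilon/q$, inequality (7) bounds the $L^\alpha$ norm of the noise from $U$ by $\sigma/2$. Since $\|z-z^-\|\le\zeta\sqrt n$, the noise from $U'$ obeys the same bound once $\zeta$ is small enough in terms of $\theta'$. So (A3) holds.

#### C.4.5 Directions Are Discovered One at a Time

Fix a time horizon $T$. Divide the time of client $i$ into consecutive *slots* of length $h_i/2$. Every completed computation contains a whole slot. We therefore only strengthen the algorithm by granting it one query in each slot that ends by time $T$.

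For slots $s,s'$ of clients $i,i'$, write $s\prec s'$ if $s'$ starts no earlier than the end of $s$, with an additional gap of $\tau_i+\tau_{i'}$ when $i\ne i'$. This is a fixed partial order. Each query is a function of the algorithm's seed and the answers in preceding slots. We treat the output as a last query that follows all slots.

Define $P(s)=\max_{s'\prec s}P^+(s')$, with an empty maximum equal to $0$. Set $P^+(s)=P(s)+1$ if the client of $s$ owns spring $P(s)+1$ and $U_s\le\theta_{P(s)+1}$. Otherwise set $P^+(s)=P(s)$. These numbers depend only on the variables $U$.

Consider a modified run in which the oracle at slot $s$ looks for $\pi$ only among indices at most $P(s)$, and omits the term with $U'$. Condition on the seed and on all the $U$. By induction, the query $x_s$ depends only on $v_1,\dots,v_{P(s)}$, and its answer depends only on $v_1,\dots,v_{P^+(s)}$. For $p>P(s)$, it follows that
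$$\mathbb E\langle v_p,\chi(x_s)\rangle^2\le R_0^2/(d-n).$$

There are finitely many slots. Choose $\theta'$ small, then $\zeta$ as in C.4.4, then $d$ large. With probability at least $0.95$, all these inner products are at most $\zeta$ in absolute value, and no slot has $U'\le\theta'$. On this event, the true and modified runs coincide, again by induction. By (9), the algorithm then fails unless $P^+(s)=n$ for some slot $s$.

#### C.4.6 Discovery Is Slow

If $P^+$ reaches $n$, there are slots $s_1\prec\dots\prec s_n$ such that $s_p$ belongs to an owner of spring $p$. For even $p$, the slot $s_p$ is *lucky*, meaning that $U_{s_p}\le\theta$.

Cut time into windows of length $W=t^*/4$. For each window, consider these sets of slots lying inside it:

- the set of all slots of clients $i\in Q$ with $\tau_i\le W$;
- in the shared case, for each client, the set of that client's slots.

The first set has size at most $\sum_{i\in Q}c_i(2W)<B$. By (A4), each of the others has size at most $c_1(2W)<B$. So the number of lucky slots in each set is binomial with mean at most $B\theta\le512^\gamma$. By a Chernoff bound and a union bound, there is an integer $m=O(\log(Nn))=O(\mathcal L)$ such that, with probability at least $0.95$, no such set in the first $n$ windows has more than $m$ lucky slots.

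The slots $s_p$ inside a given window have consecutive indices. We claim that at most $m$ of these indices are even.

- Suppose the slots involve at least two clients. Each of these clients sends or receives information within the window, so each has $\tau_i\le W$. The even slots then lie in the first set.
- Suppose they involve one client. In the shared case they lie in that client's set. In the split case at most one index is even, because $Q'$ and $Q''$ are disjoint.

Each window thus contains at most $2m+1$ of the $s_p$, and at most one more crosses its right endpoint. So $P^+$ does not reach $n$ by time
$$T=\Big\lfloor\frac{n-1}{2m+2}\Big\rfloor\frac{t^*}4.$$
For large $C_1$ the floor is at least one, and $T=\Omega(R(\lambda)t^*/\mathcal L)=\Omega(\mathcal T/\mathcal L)$. The algorithm fails with probability at least $0.9$ on average over $V$, and hence for some fixed $V$. ∎

### C.5 Proofs of the Corollaries

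Write $h_{(j)}$ for the $j$-th largest entry of $h$, and let $W_p(h)=\max_j(j/N)^{1/p}h_{(j)}$ for $p>0$. Markov's inequality and the harmonic sum give
$$W_p(h)\le M_p(h)\le(1+\log N)^{1/p}\,W_p(h).\tag{10}$$

**Corollary 2.** Here $B(Q,\lambda)\le1$, so $t(Q,B(Q,\lambda))=\min_{i\in Q}D_i$. Therefore
$$\mathcal T=\Theta\Big(D_{\max}+R(L)D_{\min}+\max_{j\le N}R(j\delta/N)\,D_{(j)}\Big).$$
Apply (10) to $D$, with $p=1$ in the first case and $p=2$ in the second. ∎

**Corollary 3 and Remark 2.** Let $v_Q=\sum_{i\in Q}1/h_i$. Then
$$B/v_Q\le t(Q,B)\le\max\{D_{\max},\,2B/v_Q\}.$$
Moreover, $\max_Qq^{1+1/p}/v_Q=\Theta(W_p(h)/N)$. For the lower bound, take $Q$ to be the $j$ slowest clients. For the upper bound, note that at least half the members of any $Q$ have $h_i\le h_{(\lceil|Q|/2\rceil)}$. It remains to identify the power of $q$ in each case and apply (10).

- At $\lambda=0$, the power is $\gamma$, so $p=\alpha-1$. Singletons contribute $D_{\max}$. This proves Remark 2.
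- If $L'=\infty$, take $\lambda=L_Q$. The set $[N]$ gives the harmonic mean. The other sets have power $1+\gamma$, so $p=1/\gamma$.
- If $L'<\infty$ and $\delta>0$, then $R(\lambda)a(Q,\lambda)^{-\gamma}$ is maximized up to constants at $\lambda=\sqrt q\,\rho$, which is admissible for small $\epsilon$. The power is $\gamma+\frac12$, so $p=2(\alpha-1)/(\alpha+1)$.

In Corollary 3, the start-up cost and the terms involving $D_{\max}$ are of lower order as $\epsilon\to0$. ∎

**Corollary 4.** We have $t(Q,B)=\Theta(K+B/|Q|)$ if $1\notin Q$, and $t(Q,B)=\Theta(1+B/|Q|+\min\{B,K\})$ if $1\in Q$. We maximize each part separately.

- The constant term gives $R(L)$.
- The terms $B/|Q|$ are maximized up to constants at $Q=[N]$ and $\lambda=\rho$. They give $R(\rho)(\sigma/\epsilon)^\gamma/N$.
- The remaining terms with $Q\ne[N]$ give $\Theta(K+KR(\delta))$, attained at $Q=\{2,\dots,N\}$.
- For $Q=[N]$, put $\lambda_*^2=L'\sigma K^{-1/\gamma}$. Then $B([N],\lambda)\ge K$ for $\lambda\le\lambda_*/\sqrt2$, while $B([N],\lambda)\le K(\lambda_*/\lambda)^{2\gamma}$ for all $\lambda>0$. So the term $\min\{B,K\}$ gives $\Theta(KR(\min\{L,\lambda_*\}))$.

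Since $\min\{L,\lambda_*\}\ge\rho$ and $R(\rho)\ge1$, the last two contributions add up to $\Theta(KR(L_K))$. ∎
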